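# Gradients of Smooth Approximations for Hybrid Optimal Control Converge Through Zeno Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth approximations of hybrid optimal control problems are known to have convergent gradients along executions with finitely many transversal jumps. This paper extends the convergence through Zeno points. We treat systems that have, besides transversal guards with invertible resets, a frictionless wall with constant restitution $0<r<1$. An execution may go through finitely many episodes in which it bounces infinitely often, rests on the wall and lifts off. We exclude grazing and events at the final time. The input must be continuous at jumps, the normal acceleration in contact must be negative with small local oscillation, and lift-off must be transversal with a Lipschitz input. We prove that the gradients of an explicit smooth relaxation then stay bounded and converge in $L^2$ to the gradient of the hybrid cost. For Lipschitz inputs and $C^2$ costs the $L^1$ error is $O(\varepsilon)$, and this order is optimal. Without the oscillation bound the gradients can blow up, for every $r$.

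## 1. INTRODUCTION

Mechanisms that make and break contact are commonly modeled as hybrid systems. To optimize such a system without scheduling its jumps, one can replace it by a smooth system with a small parameter $\varepsilon$ and apply a gradient method. The justification for doing so is that the smooth gradients approach the gradient of the hybrid cost.

Existing results of this kind concern finitely many events. Stewart and Anitescu (2010) studied the sensitivities of smoothed discontinuous equations, and Haberkorn and Trélat (2011) the convergence of extremals. Westenbroek et al. (2019) obtained an $O(\varepsilon)$ rate for piecewise-smooth systems with finitely many arrivals at the switching surface. Westenbroek et al. (2021, Theorem 1) gave convergence for systems with resets, under hypotheses that exclude Zeno executions. Yet a ball that loses a fixed fraction of its speed at each bounce makes infinitely many impacts in finite time. Clark and Oprea (2022) argue that such executions can be optimal, and note that the adjoint jump rule is undefined at the accumulation point.

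The closest work on Zeno executions is of two kinds. Paoli and Schatzman (1993) showed that stiff spring–damper models approximate impacting motions, a statement about trajectories rather than derivatives. Nordmark and Piiroinen (2009) derived, for rigid models with smooth data, a local map that skips the accumulating impacts, and used it in variational equations. We know of no earlier proof that smoothed gradients converge across a Zeno time.

This paper proves such a theorem for a frictionless wall, under the conditions of Definition 2. For Lipschitz inputs it retains the first-order rate of the finite-event theory. The difficulty is that a relaxed trajectory makes about $\log(1/\varepsilon)$ bounces, with linearized coefficients of size $\varepsilon^{-2}$, and the last bounces do not resemble impacts. Losing a constant factor per bounce would cost a power of $1/\varepsilon$. We avoid this loss with a norm on the adjoint, built from the Hamiltonian, in which a bounce is almost nonexpansive. The proof is in the Appendix.

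*Preliminaries:* Covectors are rows, and the subscripts $x,w,y,z,u$ denote partial derivatives. $D\mathcal L(u;\delta u)$ is the one-sided directional derivative, and $X_-=\max(-X,0)$. Constants $C$, including those in $O(\cdot)$, may change between lines but never depend on $\varepsilon$.

## 2. HYBRID SYSTEMS WITH CONTACT AND THEIR RELAXATIONS

### 2.1 Hybrid Systems with a Wall

**Definition 1.** A *hybrid system with a wall* is a tuple $(D,U,f,G,R,B,r)$ such that:

1. $D$ is a smooth manifold whose boundary is the disjoint union of relatively open, possibly empty, sets $G$, $R(G)$ and $B$.
2. $U\subset\mathbb R^m$ is compact, and $f(z,u)$ is a smooth controlled vector field defined for $u\in\mathbb R^m$.
3. $R\colon G\to R(G)$ is a diffeomorphism. For $u\in U$, $f$ points strictly outward along $G$ and strictly inward along $R(G)$.
4. Near the *wall* $B$ there are coordinates $z=(x,w,y)$, $x\ge0$, in which $B=\{0\}\times\mathbb R\times Y$ and $f=(w,a,b)$.
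5. $r\in(0,1)$.

Thus $x$ is the gap, and $w$ and $a$ are the normal velocity and acceleration. Formulas are written in local charts of the manifold $Y$. The case $B=\emptyset$ is the setting of Westenbroek et al. (2021).

An execution $\xi$ starts at a fixed interior point and follows $f$ between events.

- At a *crossing* it reaches $G$ and is reset by $R$.
- At an *impact* it reaches $x=0$ with $w<0$, and $w$ is reset to $-rw$.
- At a *Zeno time* $\tau$, impacts accumulate and $\xi$ tends to a point with $x=w=0$.

As in Or and Ames (2010), a Zeno time is followed by a *contact arc*, on which $x=w=0$ and $\dot y=b(0,0,y,u)$. The arc lasts while $a\le0$. It ends at the final time $T$, or at a *lift-off time* $\tau'$ after which $\xi$ follows $f$ into the interior.

### 2.2 Regular Inputs

The number $\eta=\eta(r)>0$ below is fixed in Lemma 2 and depends only on $r$.

**Definition 2.** An input $u\in L^\infty([0,T],U)$ is *regular* if the following hold.

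**(R1)** The execution exists on $[0,T]$, meets $\partial D$ only in the ways listed above, and has finitely many contact arcs. Crossings and impacts accumulate only at Zeno times, from the left. The time $T$ is not a crossing, impact, Zeno or lift-off time.

**(R2)** For each $t$ on a contact arc, including its Zeno time but not its lift-off time, there is $g>0$ with
$$\operatorname*{ess\,lim\,sup}_{s\to t}\,|a(\xi(t),u(s))+g|<\eta g .$$

**(R3)** Near each lift-off time $\tau'$ the input is Lipschitz. With $a,b$ and their derivatives evaluated at $(\xi(\tau'),u(\tau'))$,
$$a=0,\qquad \operatorname*{ess\,lim\,inf}_{s\to\tau'}\,\big(a_yb+a_u\dot u(s)\big)>0 .$$

**(R4)** The input is continuous at each crossing and impact time.

For a continuous input, (R4) is automatic and (R2) says only that $a<0$.

Given a regular $u$, let $J$ be a union of small compact intervals centered at its lift-off times. Let $\mathcal U$ be the space of bounded measurable $\mathbb R^m$-valued inputs that are Lipschitz on $J$, with norm $\|v\|_\infty+\operatorname{Lip}(v|_J)$. If there is no lift-off, then $\mathcal U=L^\infty$. Inputs near $u$ may leave $U$ slightly, which does not affect transversality at the finitely many crossings.

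### 2.3 Relaxed Dynamics

Fix a smooth nondecreasing function $\alpha$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

At $G$ we use the gluing of Simic et al. (2005) and the strip of Westenbroek et al. (2018). In collar coordinates $(\zeta,p)$ for the glued surface, $f$ is represented by $F_1$ for $p<0$ and by $F_2$ for $p>0$. Extend both fields smoothly, insert the strip $0\le p\le\varepsilon$, and put
$$F^\varepsilon=(1-\alpha(p/\varepsilon))\,F_1(\zeta,p,u)+\alpha(p/\varepsilon)\,F_2(\zeta,p-\varepsilon,u).$$

That construction needs transversality, which fails on the wall at $w=0$. There we extend the data to small negative $x$ and define $F^\varepsilon$ by
$$\dot x=w+c\varepsilon N,\qquad \dot w=a+N,\qquad \dot y=b,\qquad N=\varepsilon\int_0^{-x/\varepsilon^3}\alpha(\sigma)\,d\sigma. \tag{1}$$
The constant $c\in(0,2)$ is determined by $r=e^{-\pi c/(2\omega)}$, where $\omega=\sqrt{1-c^2/4}$. This is a smoothed spring–damper in Liénard coordinates. The penalty idea and the relation between $c$ and $r$ are classical (Paoli and Schatzman (1993)).

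Elsewhere $F^\varepsilon=f$. The field $F^\varepsilon$ is smooth, and its definition uses no information about the sequence of events.

## 3. OPTIMAL CONTROL

### 3.1 The Hybrid Problem and Its Adjoint

Consider the cost
$$\mathcal L(u)=\int_0^T\ell_r(\xi,u)\,dt+\ell_f(\xi(T)),\qquad \ell_r,\ell_f\in C^1 .$$
We append the running cost to the state as a component of $\zeta$ and of $y$, and so assume $\ell_r=0$. The augmented field is $C^1$, which suffices except in Theorem 1(c).

**Definition 3.** A *hybrid adjoint* is a covector $\lambda(t)$ along $\xi$, written $(\mu,\nu,\psi)$ near the wall, with the following properties.

**(H1)** Off contact arcs and between events, $\dot\lambda=-\lambda f_z$. If $T$ is not on a contact arc, then $\lambda(T)=d\ell_f$.

**(H2)** At crossings and impacts the Hamiltonian $\lambda f(\xi,u)$ is continuous. At a crossing, $\lambda^-=\lambda^+DR$ on $TG$. At an impact, $\nu^-=-r\nu^+$ and $\psi^-=\psi^+$.

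**(H3)** On a contact arc, $\mu=\nu=0$ and $\dot\psi=-\psi b_y$. The component $\psi$ is continuous at both ends, and $\psi(T)=\partial_y\ell_f$ if the arc contains $T$.

**(H4)** As $t$ increases to a Zeno time $\tau$, $\mu$ stays bounded and $\nu=O(\tau-t)$.

Conditions (H1) and (H2) are classical (Shaikh and Caines (2007)). Condition (H4) takes the place of a jump rule at the Zeno time.

### 3.2 Convergence of the Relaxed Gradients

Let $\mathcal L^\varepsilon(v)$ be the cost along the trajectory of $F^\varepsilon$ with input $v$. Its gradient is $\gamma^{\varepsilon,v}=\lambda^\varepsilon F^\varepsilon_u$, where $\dot\lambda^\varepsilon=-\lambda^\varepsilon F_z^\varepsilon$ and $\lambda^\varepsilon(T)=d\ell_f$.

**Theorem 1.** *Let $u$ be regular. Then the hybrid adjoint $\lambda$ exists and is unique. With $\gamma=\lambda f_u$, the following hold.*

*(a) The gradients $\gamma^{\varepsilon,v}$ are bounded in $L^\infty$ for $(\varepsilon,v)$ near $(0,u)$. As $\varepsilon\to0^+$ and $v\to u$ in $\mathcal U$,*
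$$\mathcal L^\varepsilon(v)\to\mathcal L(u),\qquad \|\gamma^{\varepsilon,v}-\gamma\|_{L^2}\to0 .$$

*(b) The cost $\mathcal L$ is defined near $u$ in $\mathcal U$. As $v,v'\to u$ in $\mathcal U$,*
$$\mathcal L(v')-\mathcal L(v)=\int_0^T\gamma\,(v'-v)\,dt+o(\|v'-v\|_{L^2}).$$
*In particular, $D\mathcal L^\varepsilon(u;\delta u)\to D\mathcal L(u;\delta u)$ for every $\delta u\in\mathcal U$.*

*(c) If $u$ is Lipschitz on $[0,T]$ and the costs are $C^2$, then for small $\varepsilon$,*
$$|\mathcal L^\varepsilon(u)-\mathcal L(u)|+\|\gamma^{\varepsilon,u}-\gamma\|_{L^1}\le C\varepsilon .$$

**Remark 1.** When $B=\emptyset$, conditions (R2) and (R3) are void. We then recover Theorem 1 of Westenbroek et al. (2021) under (R4), with convergence in norm.

Some hypothesis like (R4) is needed in that theorem too, although none is stated. Let $\dot p=u$ for $p<0$ and $\dot p=1$ for $p>0$, with $p(0)=-1$ and cost $p(2)$. Take $u=1$ on $[0,1)$ and $u=2$ on $[1,2]$. The derivatives in the directions $\pm\mathbf 1_{[0,1/2]}$ are $1/2$ and $-1/4$, so $D\mathcal L(u;\cdot)$ is not a limit of linear maps.

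## 4. APPLICATIONS

### 4.1 Mechanical Systems and the Bouncing Ball

Consider a controlled Lagrangian system with positive definite mass matrix and one smooth frictionless unilateral constraint. Choose configuration coordinates $(x,\bar q)$ in which the constraint is $x\ge0$. Let $w=\dot x$ and $y=(\bar q,\bar p)$, where $\bar p$ is the momentum conjugate to $\bar q$. These are coordinates because the $\bar q$-block of the mass matrix is invertible. Contact forces and impulses do not act on $\bar p$. Hence Newton's impact law and the constrained motion have the form required in Section 2.1.

This covers the robotic ball of Westenbroek et al. (2021, Section 4.1). For a ball at $(q_1,q_2)$ above the ground $q_2=S(q_1)$, with gravity $g_0$ and horizontal thrust $u$,
$$x=q_2-S(q_1),\qquad y=(q_1,\ \dot q_1+S'\dot q_2),\qquad a=-g_0-S''\dot q_1^2-S'u .$$
For regular inputs, Theorem 1 therefore applies on horizons that extend past the end of the bouncing.

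The order in Theorem 1(c) is optimal. Take $a=-u$, $u\equiv1$ and cost $w(T)$, with $T$ after the Zeno time. Then $\gamma=0$. Near $T$, equation (4) below gives $\Lambda(T-\varepsilon\sigma)=e^{A^T\sigma}(0,1)^T$. Since $\gamma^{\varepsilon,u}=-\nu$, its $L^1$ norm is at least a positive multiple of $\varepsilon$.

### 4.2 A Ball with Unbounded Gradients

The oscillation bound in (R2) cannot be replaced by a negative upper bound on $a$.

**Proposition 1.** *Let $r\in(0,1)$, $a=-u_1$, $b=u_2w$, and let the cost be $y(T)$. There are an initial state, a horizon, a bounded input with $u_1\ge1$ and a smooth direction $\delta u$ with these properties. Conditions (R1), (R3) and (R4) hold. The difference quotients of $\mathcal L$ in the direction $\delta u$ are unbounded, and so is $D\mathcal L^\varepsilon(u;\delta u)$ as $\varepsilon\to0$.*

*Proof.* Fix $k>r+1/r$ and consecutive intervals $[s_j,s_{j+1}]$ of length $r^j$, $j\ge0$, accumulating at $\tau<T$. Put $u_1=k$ on the first and last $r^j/(2(k-1))$ time units of each interval, and $u_1=1$ elsewhere. On each interval $u_1$ is symmetric with mean $2$. A take-off at $s_j$ with speed $r^j$ therefore lands at $s_{j+1}$ with the same speed. Start the execution at the apex of flight $0$.

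Let $\delta u=(\delta u_1,0)$ be supported inside that flight. On flight $j\ge1$ the variation $\delta w$ is a constant $Q_j$. Write $\delta x(s_j^+)=r^jP_j$. The next impact is delayed by $P_j+Q_j$, which gives
$$P_{j+1}=-(P_j+Q_j),\qquad Q_{j+1}=-rQ_j+(1+r)k(P_j+Q_j).$$
This linear map has determinant $r$ and trace $(1+r)(k-1)>r^{-1}+r^2$. It thus has an eigenvalue larger than $1/r$, whose eigenvector has $Q\neq0$. By controllability of the double integrator, choose $\delta u_1$ so that $(P_1,Q_1)$ is this eigenvector. Then $\int_0^\tau|\delta w|\,dt=\infty$.

Slightly perturbed executions exist on $[0,T]$, since their normal acceleration is bounded and at most $-1/2$. Apply Theorem 1 with cost $w(t)$ on each horizon $t<\tau$ that is not an impact time. Both the difference quotients of $w(t)$ and the relaxed variations $\delta w^\varepsilon(t)$ converge to $\delta w(t)$. By Fatou's lemma, their $L^1(0,T)$ norms tend to infinity.

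These functions do not depend on $u_2$. Their integrals against $u_2$ are the difference quotients of $\mathcal L$ and $D\mathcal L^\varepsilon(u;\delta u)$, respectively. By the Banach–Steinhaus theorem, both are unbounded for all $u_2$ in a residual subset of $C[0,T]$. ∎

## 5. DISCUSSION

Theorem 1 does not cover friction, simultaneous contacts, plastic impacts or grazing. Nor does it cover inputs that jump exactly at a crossing or impact, as optimal inputs may. Remark 1 and Proposition 1 show that (R4) and (R2) cannot simply be dropped. We have not determined the largest admissible $\eta(r)$, and we have not analyzed time discretizations of (1).

## APPENDIX A. PROOF OF THEOREM 1

### A.1 Estimates near the Wall

Near the wall, the relaxed adjoint satisfies
$$\dot\mu=\kappa\varepsilon^{-2}(c\varepsilon\mu+\nu)-\phi_1,\qquad \dot\nu=-\mu-\phi_2,\qquad \dot\psi=-\nu a_y-\psi b_y, \tag{2}$$
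where $\kappa=\alpha(-x/\varepsilon^3)$, $\phi_1=\nu a_x+\psi b_x$ and $\phi_2=\nu a_w+\psi b_w$. In this subsection $a,\phi_1,\phi_2$ are arbitrary bounded measurable functions of time, $\Phi$ bounds $|\phi_1|$ and $|\phi_2|$, and $\varepsilon\le1$.

Put $Z=(X,W)=(x/\varepsilon^2,w/\varepsilon)$ and $\Lambda=(\varepsilon\mu,\nu)^T$. We use only the identity $\dot N=-\kappa\dot X$ and the following facts, which hold with $\beta=\varepsilon$:
$$N\ge0,\quad |N-X_-|\le\beta,\quad 0\le\kappa\le1,\quad N=\kappa=0\ \text{ if }X\ge0,\quad \kappa=1\ \text{ if }X\le-\beta. \tag{3}$$
Dividing $x,w,a,N$ by a constant $g>0$ preserves these facts, with $\beta=\varepsilon/g$. This reduces (R2) to the case $g=1$.

With a prime denoting $\varepsilon\,d/dt$,
$$X'=W+cN,\quad W'=a+N,\quad \Lambda'=-A_\kappa^T\Lambda-\varepsilon\binom{\varepsilon\phi_1}{\phi_2},\quad A_\kappa=\begin{pmatrix}-c\kappa&1\\-\kappa&0\end{pmatrix}. \tag{4}$$
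The matrix $A=A_1$ has eigenvalues $-c/2\pm i\omega$, so $e^{A\pi/\omega}=-r\,\mathrm{Id}$.

While $x\le0$ we have $Z'=AZ+(0,a)+O(\beta)$. Let $E(s)=e^{-cs/(2\varepsilon)}$ and $Z_g=-(g,cg)$. Variation of constants gives a constant $\Gamma=\Gamma(r)\ge1$ with the following properties. If $x\le0$ on $[t_0,t]$, then for every real $g$,
$$|Z(t)-Z_g|\le\Gamma\big(E(t-t_0)|Z(t_0)-Z_g|+\|a+g\|_{L^\infty(t_0,t)}+\beta\big). \tag{5}$$
If $\kappa=1$ on $[t,t_1]$, then
$$|\Lambda(t)|\le\Gamma\Big(E(t_1-t)|\Lambda(t_1)|+\int_t^{t_1}E(s-t)(|\phi_1|+|\phi_2|)\,ds\Big). \tag{6}$$

**Lemma 1.** *Let $|a|\le\bar a$ and $\beta\le1$. Suppose $x(t_0)=0$ and $w(t_0)=-\rho$, with $\rho/\varepsilon$ sufficiently large. Then $x$ returns to $0$ at a time $t_1=t_0+O(\varepsilon)$, and*
$$w(t_1)=r\rho+O(\varepsilon),\qquad \Lambda(t_0)=-r\Lambda(t_1)+O\big(\varepsilon\rho^{-1}|\Lambda(t_1)|+\varepsilon\Phi\big).$$
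*On $[t_0,t_1]$ we have $|Z|+N\le C\rho/\varepsilon$ and $|\Lambda|\le C(|\Lambda(t_1)|+\varepsilon\Phi)$. All constants depend only on $r$ and $\bar a$.*

*Proof.* The vector $\tilde Z=\varepsilon Z/\rho$ starts at $(0,-1)$ and solves $\tilde Z'=A\tilde Z+O(\varepsilon/\rho)$ while $x\le0$. In the fast time $\sigma=(t-t_0)/\varepsilon$, its first component is therefore within $O(\varepsilon/\rho)$, in $C^1$, of $-e^{-c\sigma/2}\sin(\omega\sigma)/\omega$. That function has simple zeros at $0$ and $\pi/\omega$. So the exit occurs at $\sigma=\pi/\omega+O(\varepsilon/\rho)$, with $\tilde Z=(0,r)+O(\varepsilon/\rho)$.

By (3), $\kappa\ne1$ only on a set of fast times of measure $O(\varepsilon/\rho)$. The backward propagator for $\Lambda$ is thus bounded, and over the whole passage it equals $-r\,\mathrm{Id}+O(\varepsilon/\rho)$. ∎

A *take-off* is a time at which $x=0$ and $w>0$. A *flight* runs from a take-off to the next zero of $x$. A *cycle* runs from one take-off to the next.

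**Lemma 2.** *Put $\bar r=(1+r)/2$. There are $\eta\le1/(8\Gamma)$, $M$ and $C$, depending only on $r$, with the following property. Suppose $\beta\le\eta$ and $|a+1|\le\eta$ on $[s_0,s^*]$. Suppose that $s_0$ is a take-off with speed $\rho_0\le1$, and that $s^*\ge s_0+C(\rho_0+\varepsilon)$. Let $s_j$ be the successive take-offs, $\rho_j$ their speeds, and $K$ the first index with $\rho_K\le M\varepsilon$.*

*(i) We have $\rho_{j+1}\le\bar r\rho_j$ for $j<K$, and $|x|+|w|\le C(\rho_0+\varepsilon)$ on $[s_0,s^*]$. From time $s_0+C(\rho_0+\varepsilon)$ on, $|Z-Z_1|\le1/2$.*

*(ii) If $|\Lambda(s^*)|\le\varepsilon\Phi$, then $|\mu(s_0)|\le C\Phi$, and $|\nu|\le C(\rho_0+\varepsilon)\Phi$ on $[s_0,s^*]$.*

*Proof. Step 1: the cycles $j<K$.* Put $\hat\eta=\eta+1/M$. The constants in this step do not depend on $M$ or $\eta$. Flight $j$ lasts $2\rho_j(1+O(\eta))$ and lands at a time $t_j$ with speed $\rho_j(1+O(\eta))$. By Lemma 1, $\rho_{j+1}=\rho_j(r+O(\hat\eta))$.

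Define $h=\mu\dot x+\nu(N-1)$. Differentiation gives
$$\dot h=\mu(a+1)-\phi_1\dot x-\phi_2(N-1),$$
in which the stiff terms have cancelled. Let $\nu_j$ and $h_j$ be the values at $s_j$, and set
$$n_j=\max\Big\{|\nu_j|,\ \frac{2|h_j|}{1-r}\Big\}.$$
Since $h_j=\rho_j\mu(s_j)-\nu_j$, we have $\rho_j|\mu(s_j)|\le2n_j$. For large $M$ we have $\rho_{j+1}\ge\varepsilon$, so $|\Lambda(s_{j+1})|\le Cn_{j+1}$.

Write $\approx$ for equality up to $O(\hat\eta\,n_{j+1}+\rho_j\Phi)$. Lemma 1 and the formula for $\dot h$ give
$$\nu(t_j)\approx-r\nu_{j+1},\qquad h(t_j)\approx h_{j+1},\qquad\text{hence}\qquad \rho_j\mu(t_j)\approx r\nu_{j+1}-h_{j+1}.$$
During the flight, $\dot\mu=-\phi_1$ and $\dot\nu=-\mu-\phi_2$. Therefore
$$\nu_j\approx r\nu_{j+1}-2h_{j+1},\qquad h_j\approx h_{j+1}.$$
This linear map does not increase the norm that defines $n_j$. So $n_j\le(1+C\hat\eta)n_{j+1}+C\rho_j\Phi$. Choose $M$ large and $\eta$ small so that $(1+C\hat\eta)(r+C\hat\eta)\le\bar r$. Then $\rho_{j+1}\le\bar r\rho_j$, and
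$$\frac{n_j}{\rho_j}\le\bar r\,\frac{n_{j+1}}{\rho_{j+1}}+C\Phi. \tag{7}$$
Throughout cycle $j$ we also have $|x|+|w|\le C\rho_j$ and $|\nu|\le C(n_{j+1}+\rho_j\Phi)$. Moreover $s_K-s_0\le C\rho_0$.

*Step 2: after $s_K$.* Now $M$ is fixed, and $Z(s_K)\in\{0\}\times[0,M]$. Consider the globally Lipschitz system
$$X'=W+cX_-,\qquad W'=-1+X_- .$$
The proper function $\frac12(W+c)^2+\int_{-1}^X(1-\sigma_-)\,d\sigma$ has derivative $-c(X_--1)^2$ along it. By LaSalle's principle, $Z_1$ is globally asymptotically stable. Hence there is $L$ such that every solution starting on that segment is within $1/(8\Gamma)$ of $Z_1$ at fast time $L$.

Decrease $\eta$ so that, by Gronwall's inequality, $|Z(s_K+L\varepsilon)-Z_1|\le1/(4\Gamma)$. By (5), $|Z-Z_1|\le1/4+2\Gamma\eta\le1/2$ for as long as $x\le0$, and hence until $s^*$. This proves (i).

On $[s_K+L\varepsilon,s^*]$ we have $\kappa=1$, so (6) gives $|\Lambda|\le C\varepsilon\Phi$. Gronwall's inequality in fast time extends this bound to $[s_K,s^*]$. That proves (ii) if $K=0$. Otherwise $\rho_K\ge\varepsilon$, so $n_K\le C\rho_K\Phi$. Then (7) gives $n_j\le C\rho_j\Phi$ for all $j\le K$, and (ii) follows. ∎

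**Remark 2.** Step 1 also applies to the hybrid model, with $K=\infty$. Its impacts accumulate at a time $\tau$, and $\tau-s_j$ is comparable to $\rho_j$. Solutions of (H1) and (H2) satisfy (7) with $\Phi=C\sup(|\nu|+|\psi|)$. Indeed, $\nu^-=-r\nu^+$ exactly, and continuity of the Hamiltonian makes $h=\mu w-\nu$ jump by $O(\eta|\nu^+|+\rho_j|\psi|)$.

### A.2 Convergence of the States

**Lemma 3.** *Let $u$ satisfy (R1)–(R3). Then so does every $v$ near $u$ in $\mathcal U$. As $(\varepsilon,v)\to(0,u)$, the following hold.*

*(i) The relaxed trajectory exists on $[0,T]$. It converges to $\xi$ uniformly on compact intervals free of crossings and impacts.*

*(ii) Each crossing or impact is matched by a passage through the strip or through $\{x<0\}$. The passage lasts $O(\varepsilon)$, and its end points converge to the states before and after the jump.*

*(iii) For each contact arc and each small $\delta>0$, we have $\kappa=1$ and $Z=O(1)$ on $[\tau+\delta,t_*]$. Here $t_*=T$ if the arc contains $T$. Otherwise $t_*\to\tau'$, and $x>0$ from a time $t_*+O(\varepsilon)$ until a fixed time after $\tau'$.*

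*Proof.* We move forward in time.

*Single events.* Transversality gives convergence of the entry time and entry point. In the strip, $\dot p$ is bounded below by a positive constant, so the passage lasts $O(\varepsilon)$ and changes $\zeta$ by $O(\varepsilon)$. At an impact, use Lemma 1.

*Zeno times.* Take $g$ from (R2) at $\tau$. There are a neighborhood $V$ of $\xi(\tau)$ and $\delta>0$ such that $|a(z,v(s))+g|\le\eta g$ for $z\in V$, almost every $s$ with $|s-\tau|\le\delta$, and $v$ near $u$. Shrink $\delta$ so that the motion of $y$ during this time cannot cause an exit from $V$.

Apply Lemma 2, with $s^*=\tau+\delta$, from the relaxed take-off that matches a late take-off of $\xi$ with speed $\rho_j$. Both models then have $|x|+|w|\le C(\rho_j+\varepsilon)$ until $s^*$, and so stay in $V$. By Gronwall's inequality, their $y$-components differ by at most $C\rho_j+o(1)$. Since $j$ is arbitrarily large, the states converge. Lemma 2 also gives $|Z-Z_g|\le g/2$ on $[\tau+\delta/2,s^*]$.

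*Contact arcs.* While $x\le0$, (5) bounds $Z$. So $x,w=O(\varepsilon)$, and $y$ converges to the constrained solution. Cover a compact subarc that avoids $\tau'$ by finitely many neighborhoods from (R2). We obtain $\delta'\in(0,\delta/2)$ such that, for every $t\ge s^*$ in the subarc, $|a+g|\le\eta g$ on $[t-\delta',t]$ for some $g$ in a fixed finite set. Then (5) gives $|Z(t)-Z_g|\le g/8+o(1)$. Hence $X\le-g/2$ persists along the subarc.

*Lift-off.* Along the relaxed trajectory,
$$\dot a=a_x\dot x+a_w(a+N)+a_yb+a_u\dot v .$$
By (R3) there is $\iota>0$ such that $\dot a\ge\iota$ almost everywhere, provided that $(t,z)$ is near $(\tau',\xi(\tau'))$ and $|\dot x|+|a+N|$ is small.

While $x\le0$, $Z$ is bounded, so $a$ is uniformly Lipschitz in time near $\tau'$. The difference $\hat Z=Z-(a,ca)$ then solves $\hat Z'=A\hat Z+O(\varepsilon)$. After an initial transient, $Z=(a,ca)+O(\varepsilon)$. Thus, for a large fixed $M_1$, the inequality $X\le-\varepsilon$ persists until the first time $t_*$ near $\tau'$ at which $a=-M_1\varepsilon$. Along the constrained solution, continued past $\tau'$, $a$ increases through $0$ at $\tau'$ with slope at least $\iota$. So $t_*$ exists and tends to $\tau'$.

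Fix $L$. On $[t_*,t_*+L\varepsilon]$, Gronwall's inequality in fast time gives $Z=O(1)$. It follows that $a=O(\varepsilon)$, and a second application gives $Z=O(\varepsilon)$. Hence $\dot a\ge\iota$ on this interval for small $\varepsilon$. Since $N\ge0$, at time $t_*+\varepsilon\sigma$ we have
$$a\ge\varepsilon(\iota\sigma-M_1),\quad w\ge\varepsilon^2\Big(\frac{\iota\sigma^2}{2}-C(1+\sigma)\Big),\quad x\ge\varepsilon^3\Big(\frac{\iota\sigma^3}{6}-C(1+\sigma^2)\Big),$$
with $C$ independent of $L$. Choose $L$ so that all three bounds are positive at $\sigma=L$. From then on $N=0$, and $a,w,x$ increase for a fixed time. The trajectory therefore follows $f$ from a point that converges to $\xi(\tau')$.

*Openness.* Follow the hybrid execution for $v$ through the same steps. Transversal events persist, and Remark 2 gives a Zeno time close to $\tau$. The strict inequalities in (R2) and (R3) persist by the same finite cover. So $a<0$ on the new contact arc until $T$, or until a unique zero near $\tau'$, after which $a,w,x$ increase. Near that zero, (R2) follows from continuity of $v$. ∎

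### A.3 Proof of Parts (a) and (b)

Take any sequence $(\varepsilon,v)\to(0,u)$ and follow $\lambda^\varepsilon$ backward from $T$. Between events, and off contact arcs, convergence is standard.

*Step 1: single events.* Suppose $\lambda^\varepsilon$ converges at the exit of a passage. Let $\bar u$ be the value of $u$ at the event. Put $\bar F=F^\varepsilon(\cdot,\bar u)$ and $\tilde F=F^\varepsilon(\cdot,v(t))-\bar F$. Then
$$\frac{d}{dt}(\lambda^\varepsilon\bar F)=\lambda^\varepsilon(\bar F_z\tilde F-\tilde F_z\bar F). \tag{8}$$
By (R4), $v(t)-\bar u=o(1)$ during the passage.

In the strip, $\partial_\zeta F^\varepsilon=O(1)$ and $\partial_pF^\varepsilon=O(1/\varepsilon)$. So $\lambda^\varepsilon$ is bounded, and its $\zeta$-component changes by $O(\varepsilon)$. Also $\tilde F=o(1)$ and $\tilde F_z=o(1/\varepsilon)$.

At an impact, apply Lemma 1 with $\Phi=C\sup(|\nu|+|\psi|)$ and absorb the terms $\varepsilon\Phi$. We find that $\Lambda$ and $\psi$ are bounded, that $\psi$ changes by $O(\varepsilon)$, and that $\nu(t_0)=-r\nu(t_1)+O(\varepsilon)$. The $x$-component of $\tilde F$ vanishes identically. Hence $\bar F_z\tilde F$ and $\lambda^\varepsilon\tilde F_z$ are $o(1)$, while $\lambda^\varepsilon$ and $\bar F$ are $O(1/\varepsilon)$.

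In both cases (8) is $o(1/\varepsilon)$, so the Hamiltonian changes by $o(1)$. By transversality it determines the remaining component of $\lambda^\varepsilon$. Thus $\lambda^\varepsilon$ converges at the entry, and the limits satisfy (H2).

*Step 2: lift-off and contact.* At time $t_*+L\varepsilon$, or at $T$, the vector $\Lambda$ is bounded and $\psi$ converges. Gronwall's inequality in fast time gives the same at $t_*$, with $\psi$ changing by $O(\varepsilon)$. On $[s^*,t_*]$, where $s^*=\tau+\delta$, (6) and Gronwall's inequality bound $|\Lambda|+|\psi|$. A second use of (6) gives
$$|\Lambda(t)|\le C\big(E(t_*-t)+\varepsilon\big). \tag{9}$$
Hence $\int|\nu|\,dt=O(\varepsilon)$ over this interval, $\psi$ converges to the solution of (H3), and $\Lambda(s^*)=O(\varepsilon)$.

*Step 3: the Zeno time.* Number the take-offs of $\xi$ from a late one, $s_0$, and let $s_j^\varepsilon$ be the matching relaxed take-offs. Let $\Sigma$ be the supremum of $|\nu|+|\psi|$ on $[s_0^\varepsilon,s^*]$. Lemma 2(ii) applies with $\Phi=C_0\Sigma+C$, where $C_0$ depends only on bounds for the derivatives of $a$ and $b$. Together with the equation for $\psi$, it gives
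$$\Sigma\le C_1(\rho_0+\varepsilon+\delta)\Sigma+C,$$
with $C_1$ independent of $\delta$ and $s_0$. Taking $\delta$ and then $\rho_0$ small bounds $\Sigma$.

Now apply Lemma 2(ii) from each later take-off. For each fixed $j$ and small $\varepsilon$,
$$|\mu(s_j^\varepsilon)|\le C,\qquad |\nu|\le C(\rho_j+\varepsilon)\ \text{ on }[s_j^\varepsilon,s^*],$$
with $C$ independent of $j$. Along a diagonal subsequence, $\lambda^\varepsilon(s_j^\varepsilon)$ converges for every $j$, and the uniformly Lipschitz functions $\psi$ converge uniformly. By Step 1 the limit satisfies (H1) and (H2) before $\tau$. The displayed bounds give (H3) on $[\tau,s^*]$ and (H4).

For uniqueness, consider the difference of two such solutions with the same $\psi(\tau)$. Let $\Sigma$ now be the supremum of its $|\nu|+|\psi|$ on $[s_0,\tau)$. By (H4), $n_j/\rho_j$ is bounded. Iterating (7), as Remark 2 allows, gives $n_j\le C\rho_j\Sigma$. Hence $\Sigma\le C\rho_0\Sigma$, and so $\Sigma=0$ for a late $s_0$. Then $\mu=-\dot\nu-\phi_2=0$ too. The hybrid adjoint is therefore unique, and the whole sequence converges.

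*Step 4: conclusion.* Near the wall, $\gamma^{\varepsilon,v}=\nu a_u+\psi b_u$, which does not involve $\mu$. The preceding steps thus bound $\gamma^{\varepsilon,v}$ everywhere and show that it converges to $\gamma$ almost everywhere. Dominated convergence and Lemma 3 give (a).

For (b) we identify the limit by a uniform convergence argument, as in Westenbroek et al. (2019). Lemma 3, applied at $v$, gives $\mathcal L^\varepsilon(v)\to\mathcal L(v)$ for each $v$ near $u$. By the mean value theorem,
$$\Big|\mathcal L^\varepsilon(v')-\mathcal L^\varepsilon(v)-\int_0^T\gamma\,(v'-v)\,dt\Big|\le\sup_{\tilde v\in[v,v']}\|\gamma^{\varepsilon,\tilde v}-\gamma\|_{L^2}\,\|v'-v\|_{L^2}.$$
Let $\varepsilon\to0$ and use (a). ∎

### A.4 Proof of Part (c)

Now $v=u$ is Lipschitz and the augmented data are $C^2$. Write $\Delta$ for a relaxed quantity minus its hybrid counterpart. We show that $O(\varepsilon)$ errors propagate forward for the state and backward for the adjoint.

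*Step 1: away from Zeno times.* At a single event, an incoming state error $O(\varepsilon)$ produces errors $O(\varepsilon)$ in the entry time and point, by transversality. The passage adds $O(\varepsilon)$. In Step 1 of A.3, every $o(1)$ becomes $O(\varepsilon)$. So state and adjoint errors remain $O(\varepsilon)$ outside a set of times of measure $O(\varepsilon)$.

On a contact arc, $x,w=O(\varepsilon)$ and (9) holds, so $O(\varepsilon)$ errors in $y$ and $\psi$ persist. The slope bound $\iota$ then gives $t_*=\tau'+O(\varepsilon)$. It remains to treat the intervals $[s_0,s^*]$.

*Step 2: the states.* A flight starting at time $s$ from $(0,\rho,y)$ is the same in both models. Substitute
$$t=s+\rho\sigma,\qquad x=\rho^2\hat x,\qquad w=\rho\hat w,\qquad y(t)=y+\rho\hat y .$$
The resulting equations are Lipschitz in $\theta=(s,y,\rho)$, up to and including $\rho=0$, and the landing is transversal. So the rescaled duration is Lipschitz in $\theta$, and so is the rescaled state at any given fraction of the flight. At $\rho=0$ the acceleration is constant and the landing value of $\hat w$ is $-1$.

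The hybrid take-offs therefore satisfy
$$(s,y)_{j+1}=(s,y)_j+\rho_j\Psi_1(\theta_j),\qquad \rho_{j+1}=\rho_j\Psi_2(\theta_j),$$
where $\Psi_1,\Psi_2$ are Lipschitz and $\Psi_2=r+O(\rho)$. By Lemma 1, the relaxed take-offs satisfy the same relations up to $O(\varepsilon)$ for $j<K$.

Let $d_j$ and $e_j$ be the sizes of the errors in $(s,y)_j$ and $\rho_j$. For a late $s_0$,
$$d_{j+1}\le(1+C\rho_j)d_j+Ce_j+C\varepsilon,\qquad e_{j+1}\le\bar re_j+C\rho_jd_j+C\varepsilon .$$
The combination $D_j=d_j+Ce_j/(1-\bar r)$ satisfies $D_{j+1}\le(1+C'\rho_j)D_j+C'\varepsilon$. Since $\sum\rho_j<\infty$, we get $d_j\le C(j+1)\varepsilon$. The second inequality then gives $e_j\le C\varepsilon$. In particular, $\rho_K=O(\varepsilon)$ in both models.

Let $\Omega_j$ be the intersection of the $j$-th flights of the two models, for $j<K$. In either model:

- the part of cycle $j$ outside $\Omega_j$ has measure $O((j+1)\varepsilon)$;
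- on cycle $j$, $|x|+|w|+|\nu|\le C\bar r^{\,j}$;
- after the $K$-th take-off, $|x|+|w|+|\nu|=O(\varepsilon)$.

These follow from the bound on $d_j$, Lemma 2 and (H4). Summing over $j$ gives, for each model,
$$\int_{[s_0,s^*]\setminus\bigcup\Omega_j}(|x|+|w|+|\nu|)\,dt=O(\varepsilon). \tag{10}$$

At equal fractions of flight $j$, the times and states of the two models differ by $O((j+1)\varepsilon)$. Velocities are bounded in flight, so $|\Delta x|+|\Delta w|\le C(j+1)\varepsilon$ on $\Omega_j$. As $|\Omega_j|\le C\rho_j$, we obtain $\int_{s_0}^{s^*}(|\Delta x|+|\Delta w|)\,dt=O(\varepsilon)$. Gronwall's inequality gives $\Delta y=O(\varepsilon)$.

*Step 3: the adjoints.* Let $H$ denote $\lambda f(\xi,u)$ in the hybrid model and $\lambda^\varepsilon F^\varepsilon$ in the relaxed one. By (H2)–(H4), the hybrid $H$ is continuous at impacts and at $\tau$. In each model, $\dot H=(\nu a_u+\psi b_u)\dot u$, so $H$ and $\psi$ are uniformly Lipschitz.

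At $s^*$ we have $\Lambda=O(\varepsilon)$ and $Z=O(1)$, so $\Delta H$ and $\Delta\psi$ are $O(\varepsilon)$ there. Put $I=\int_{s_0}^{s^*}|\Delta\nu|\,dt$. Step 2 and Gronwall's inequality give
$$|\Delta H|+|\Delta\psi|\le C(\varepsilon+I)\quad\text{on }[s_0,s^*].$$
Here and below, the constants that multiply $I$ do not depend on $s_0$.

In a rescaled flight, $(\rho\mu,\nu,\psi)$ solves a linear system whose coefficients are Lipschitz in $\theta$. At landing, $\rho\mu=(H-\nu a-\psi b)/\hat w$. So at any fraction of the flight, $(\rho\mu,\nu,\psi)$ is a linear function of the landing values of $(\nu,H,\psi)$, with coefficients Lipschitz in $\theta$.

The coefficient of the landing value of $\nu$ in its take-off value is $-1+O(\rho)$. Indeed, at $\rho=0$ the rescaled flight lasts $2/|a|$, and the coefficient is $1+2a/|a|=-1$. The landing value of $\nu$ is $-r\nu_{j+1}$ in the hybrid model. In the relaxed model it is $-r\nu^\varepsilon_{j+1}+O(\varepsilon)$, by Lemma 1 and the bound $|\Lambda(s^\varepsilon_{j+1})|\le C\rho_j^\varepsilon$ from Lemma 2. Consequently
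$$|\Delta\nu_j|\le\bar r\,|\Delta\nu_{j+1}|+C\big((j+1)\varepsilon+I\big),\qquad \Delta\nu_K=O(\varepsilon).$$
Thus $|\Delta\nu_j|\le C((j+1)\varepsilon+I)$. The same bound follows at equal fractions of flight $j$, and then on $\Omega_j$, because $\dot\nu$ is bounded in hybrid flights.

Summing over $j$ and using (10),
$$I\le C\varepsilon+C_0\rho_0I,$$
with $C_0$ independent of $s_0$. Choose $s_0$ so late that $C_0\rho_0\le1/2$. Then $I=O(\varepsilon)$.

It follows that the $L^1$ error of the gradient on $[s_0,s^*]$ is $O(\varepsilon)$, and that the error in $(\mu,\nu,\psi)$ at the take-off $s_0$ is $O(\varepsilon)$. The backward induction therefore continues past the Zeno time. There are finitely many contact arcs, so (c) follows. ∎
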